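# How Sticky Must an Undated Network Be? Minimax Rates for Dynamic Spillover Effects in a Linear Panel Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spillover effects in short panels are often estimated from one undated snapshot of a network, on the grounds that links are sticky. We determine how sticky they must be in the bank–firm model of Possnig, Rotărescu and Song (2022), without covariates or within-group networks, when links may be revised in response to past outcomes. Under moment and instrument relevance conditions, we obtain the minimax rate for the spillover coefficient as a function of the degree sequence and the expected number of revised links. The bounds match whenever this rate is small, degrees are small relative to the number of firms, and the number of banks is at most proportional to the number of firms. With $n$ banks of degree $d$, four moments and a share $\theta$ of revised links, the rate is $\sqrt{d/n}+\theta^{3/4}d^{7/8}$. A clipped instrumental variable estimator attains it. We also construct Gaussian panels with growing degrees and two separately revised directed networks. In them, a bounded expected number of revisions per unit makes no spillover, either one-way spillover and two-way spillover asymptotically indistinguishable.

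**Key words.** Spillover Effects; Endogenous Networks; Mismeasured Links; Dynamic Linear Panel Models; Minimax Lower Bounds

**JEL Classification:** C12, C13, C23, C31, G21

## 1. Introduction

Researchers often observe outcomes every year but the network only once. If links respond to performance, a network recorded after the sample period depends on the very shocks whose propagation is being studied. A bank may be weak because its borrowers were weak, or it may have acquired weak borrowers after becoming weak itself.

Possnig, Rotărescu and Song (2022), henceforth PRS, develop root-$n$ inference on the size and direction of spillover between two groups. Their model lets networks evolve with past outcomes, and their theory takes the network to be observed in every period. The lending relationships in their Spanish application, however, carry no date. They address this by citing evidence that such relationships are persistent. This raises the question of how much turnover their method, or any other, can tolerate.

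We answer it for a model with fixed effects, time effects, a lagged outcome and one network in each direction. Suppose that $n$ banks each have $d=o(n)$ neighbors among a comparable number of firms. Suppose also that four moments are bounded and that certain bounded instruments are relevant. If an expected share $\theta$ of the links is revised, the minimax error for the spillover coefficient has order

$$
\sqrt{d/n}+\theta^{3/4}d^{7/8} \tag{1.1}
$$

whenever this quantity is small. Hence the error can be made to vanish if and only if $\theta=o(d^{-7/6})$. The known-network rate $\sqrt{d/n}$ survives if and only if the number of revised links is $O(n^{1/3}d^{1/2})$. Theorems 3.1 and 3.2 give the rate for unequal degrees and any moment order $p>2$.

To see where (1.1) comes from, note that an average over $d$ neighbors has standard deviation about $d^{-1/2}$, and replacing one neighbor moves it by about $1/d$. So $\sqrt d$ replacements can rewrite a bank's regressor, and a share $\theta$ of links can corrupt a share $\theta\sqrt d$ of banks. If these banks have the largest shocks, the normalized moment condition moves by $(\theta\sqrt d)^{3/4}$.

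Turning this into a bound for all procedures requires two further steps. Revising links cannot alter outcomes, so the outcomes alone must not reveal the spillover. The errors must also keep the constant conditional variance and bounded conditional moments that PRS assume, although the regressor is unbounded.

Two examples concern the direction of spillover. The first has Gaussian errors, no own persistence and separately revised directed networks. At large degrees, replacing about $|\beta|\sqrt T/2$ links per unit after a $T$-period sample imitates a standardized spillover $\beta$, in either direction or both (Theorem 3.3). The second has degree one and errors with bounded fourth moments whose law changes with $n$. There, any diverging number of revisions can make the PRS statistic, with regressors as instruments, diverge under the null (Theorem 3.4).

**Literature Review**

Shalizi and Thomas (2011) showed that homophily and contagion are generically confounded. Noel and Nyhan (2011) showed by simulation that outcome-dependent retention of ties biases longitudinal estimates of influence. The mechanism studied here is theirs. Our contribution is to determine how much of it can be tolerated.

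The closest theoretical work is Lewbel, Qu and Tang (2024). In a static model, they show that two-stage least squares stays consistent when the total error in the adjacency matrix has order $n^s$ with $s<1$, and that standard inference survives when $s<1/2$. For a row-normalized matrix, this total has order $n\theta$. Our results show that neither condition suffices in the present setting, for any estimator. Larger errors can be handled when misclassification is exogenous (Lewbel, Qu and Tang, 2025), or when the network can be denoised through low-rank or sparse structure (Hayes and Levin, 2026; Li, de Paula and Wang, 2026). We know of no earlier minimax rate under a budget of outcome-dependent link changes. The first term of (1.1) is familiar from Lee (2004), Hayes and Levin (2024) and Wang and Jadbabaie (2025).

Our tools come from robust statistics and concentration of measure. The bias $\epsilon^{1-1/p}$ caused by corrupting a share $\epsilon$ of observations with $p$ moments is known for means and regression (Bakshi and Prasad, 2021; Zhu, Jiao and Steinhardt, 2022). Chao and Dobriban (2023) derive minimax risks when observations are perturbed in Wasserstein distance. Mahloujifar, Diochnos and Mahmoody (2019) use concentration to show that changing $\sqrt d$ of $d$ coordinates can mislead a learner. We use the transportation method of Marton (1986) and Bobkov and Götze (1999).

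Section 2 sets out the model. Section 3 gives the estimator and the main results, and Section 4 evaluates the Gaussian example at the dimensions of the Spanish data. Section 5 concludes. Proofs are in the Supplemental Note.

## 2. Spillover along an Undated Network

### 2.1 A Linear Panel Model of Spillover

Let $N_B$ be a set of $n_B$ banks and $N_F$ a set of $n_F$ firms. Outcomes $y_{i,t}$ are observed for $t=0,\dots,T$, where $T\ge2$ is fixed. Write $\tilde y_{i,t}$ for $y_{i,t}$ minus the time-$t$ average over the group of $i$. Bank $i$ has in-neighborhood $N_t(i)\subset N_F$, and for $t=1,\dots,T$,

$$
y_{i,t}=\alpha y_{i,t-1}+\beta\,\bar y_{i,t-1}+v_i+f_t+\varepsilon_{i,t},
\qquad
\bar y_{i,t}=\frac1{|N_t(i)|}\sum_{j\in N_t(i)}\tilde y_{j,t}. \tag{2.1}
$$

This is the bank equation that PRS estimate, and $\beta$ is their $\beta_{FB}$. The firm equation is its mirror image, with its own directed network and coefficient $\beta_{BF}$. Our upper bound does not use the firm equation. All our examples satisfy both equations.

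Let $\mathcal F_t$ be generated by the fixed effects, the outcomes up to $t-1$, and the time effects and networks up to $t$. Fix $p>2$ and $\Lambda\ge1$, and put $q=p/(p-1)$.

**Assumption 2.1.** For all $i\in N_B$ and $t=1,\dots,T$, the following hold.

(i) Given $\mathcal F_t$, the errors $\varepsilon_{i,t}$ are independent across $i$ and have mean zero, and $\mathbf E[|\varepsilon_{i,t}|^p\mid\mathcal F_t]\le\Lambda$.

(ii) $|\beta|\le\Lambda$, $\mathbf E|\tilde y_{i,t-1}|^p\le\Lambda$, and $\mathbf E\big[|N_{t-1}(i)|^{-1}\sum_{j\in N_{t-1}(i)}|\tilde y_{j,t-1}|^p\big]\le\Lambda$.

(iii) $d_i/\Lambda\le|N_{t-1}(i)|\le\Lambda d_i$, for known nonrandom integers $d_i\ge1$.

With $p=4$, part (i) is the error assumption of PRS without its requirement of a common conditional variance.

### 2.2 The Snapshot

The researcher observes the outcomes and one set $\hat N(i)\subset N_F$ for each bank. For finite sets, let

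$$
\rho(S,S')=\max\{|S\setminus S'|,|S'\setminus S|\}.
$$

This counts the additions, deletions and replacements needed to turn $S$ into $S'$. Put $k_i=\max_{0\le t<T}\rho(\hat N(i),N_t(i))$.

**Assumption 2.2.** $\mathbf E\sum_{i\in N_B}k_i\le K$.

The snapshot is otherwise unrestricted. In all our examples the network is constant during the sample. It is then revised once, by replacing links on the basis of past outcomes and independent randomization. The revision rule may use the whole history, and we do not restrict it to the pairwise form described by PRS.

## 3. Estimation and Inference

### 3.1 Estimation

Define $r>0$ as the unique solution of

$$
\sum_{i\in N_B}a_i=1,\qquad\text{where}\quad
a_i=\min\Big\{\mu_i^2,\ \frac{\sqrt{d_i}\,\mu_i^{q}}{K}\Big\},\quad \mu_i=\frac r{\sqrt{d_i}}. \tag{3.1}
$$

The second term is infinite when $K=0$. The first term measures the information that bank $i$ carries about a spillover of size $r$. The second measures the share of the budget needed to erase that information. When all $d_i=d$,

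$$
r=\sqrt d\,\max\big\{n_B^{-1/2},\ (\theta\sqrt d)^{1-1/p}\big\},\qquad \theta=\frac K{n_Bd}. \tag{3.2}
$$

Define weights and clipping levels by

$$
w_i=a_i/\mu_i,\qquad \omega_i=w_i\Big/\sum_{l\in N_B} w_l,\qquad M_i=\mu_i^{1-q}.
$$

Following PRS, we use the Helmert coefficients of Arellano and Bover (1995). For $t<T$, these are $h_{t,t}=\sqrt{(T-t)/(T-t+1)}$ and $h_{s,t}=-h_{t,t}/(T-t)$ for $s>t$. For arrays $\zeta$ and $\xi$ indexed by banks and periods, put

$$
\xi^H_{i,t}=\sum_{s=t}^Th_{s,t}\Big(\xi_{i,s}-\sum_l\omega_l\xi_{l,s}\Big),
\qquad
[\zeta,\xi]=\sum_{i\in N_B}w_i\sum_{t=1}^{T-1}\zeta_{i,t}\,\xi_{i,t}^{H\top}.
$$

With $\delta=(\alpha,\beta)^\top$ and $W_{i,t}=(y_{i,t-1},\bar y_{i,t-1})^\top$, equation (2.1) gives $y^H_{i,t}=W_{i,t}^{H\top}\delta+\varepsilon^H_{i,t}$.

Let $\psi(x)=\max\{-1,\min\{1,x\}\}$. The feasible regressor is $\hat W_{i,t}=(y_{i,t-1},\hat y_{i,t-1})^\top$, where

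$$
\hat y_{i,t}=\frac1{|\hat N(i)|}\sum_{j\in\hat N(i)}M_i\,\psi(\tilde y_{j,t}/M_i)
$$

and an empty average is zero. With the instruments $\hat Z$ defined below, set

$$
\hat A=[\hat Z,y],\qquad \hat B=[\hat Z,\hat W],\qquad \hat\delta=(\hat\alpha,\hat\beta)^\top=\hat B^{-1}\hat A .
$$

We take $\hat\delta=0$ if $\hat B$ is singular.

### 3.2 Instrumental Variables

Let $x_{j,t}$ be $\psi(\tilde y_{j,t})$ minus its average over firms. Define

$$
\hat Z_{i,t}=\Big(\psi(\tilde y_{i,t-1}),\ \ \psi\Big(d_i^{-1/2}\sum_{j\in\hat N(i)}x_{j,t-1}\Big)\Big)^\top .
$$

The inner clipping limits the influence of a link, and the outer clipping limits that of a bank. Let $Z_{i,t}$ be the same vector computed from $N_{t-1}(i)$. Put $B=[Z,W]$ and $D=\operatorname{diag}(\sum_iw_i,\,1/r)$.

**Assumption 3.1.** With probability at least $1-\eta$, the smallest singular value of $BD^{-1}$ is at least $\kappa$.

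This is a relevance condition on the true networks. With equal degrees it does not involve $K$. In that case $BD^{-1}$ is the first-stage matrix of PRS for the instruments $Z$, with the neighborhood average scaled by $\sqrt d$.

### 3.3 Minimax Theory

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. There is a constant $C_0$, depending only on $(p,T,\Lambda)$, such that*

$$
\mathbf E\|\hat A-\hat B\delta\|+\mathbf E\|\hat B-B\|\le C_0. \tag{3.3}
$$

*If Assumption 3.1 also holds and $r\le\kappa\eta/(2C_0)$, then*

$$
P\Big\{|\hat\beta-\beta|>\frac{2C_0}{\kappa\eta}\,r\Big\}\le2\eta .
$$

By (3.3), the set $\{\delta':\|\hat A-\hat B\delta'\|\le C_0/\eta\}$ is a conservative $1-\eta$ confidence set in every sample, whether or not the instruments are relevant.

Let $\mathcal P$ be the class of processes satisfying Assumptions 2.1, 2.2 and 3.1. The next result shows that the rate $r$ cannot be improved.

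**Theorem 3.2.** *Let $0<\kappa\le1/10$, $0<\eta<1/5$ and $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends only on $p$. There is $c>0$, depending only on $(p,T,\Lambda,\eta)$, with the following property. Suppose that*

$$
r\le c,\qquad \max_id_i\le c\,n_F,\qquad n_B\le\Lambda n_F .
$$

*Then $\mathcal P$ contains three processes, with $\beta=-cr$, $0$ and $cr$, under which the laws of the observed data are pairwise within $\eta$ in total variation. Any one of the three can be chosen to have no link revisions. In the two with $\beta\ne0$, all errors have conditional variance one.*

For $p=4$, the two processes with $\beta\neq0$ satisfy the full error assumption of PRS. So does the third when degrees are equal.

The cost of an unknown date must be paid even if the network never changed. An interval with coverage $1-\eta$ over $\mathcal P$ contains both $-cr$ and $cr$ with probability at least $1-4\eta$ under the process without revisions.

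Define the minimax error $\mathcal E$ as the infimum of all $e$ for which some estimator $\tilde\beta$ satisfies $\sup_{\mathcal P}P\{|\tilde\beta-\beta|>e\}\le2\eta$. Under the conditions of both theorems, $\mathcal E$ has order $r$.

**Corollary 3.1.** *Let $p=4$, and fix $(\kappa,\eta,\Lambda)$ as in Theorem 3.2. Suppose that $n_B\to\infty$, $n_B\le\Lambda n_F$, and all $d_i=d=o(n_B)$. Then the following hold.*

*(i) $\mathcal E\to0$ if and only if $\theta d^{7/6}\to0$.*

*(ii) $\mathcal E=O(\sqrt{d/n_B})$ if and only if $K=O(n_B^{1/3}d^{1/2})$.*

### 3.4 Inference on the Direction of Spillover

The least favorable errors in Theorem 3.2 are heavy-tailed and conditionally skewed. The next example shows that a vanishing share of revisions also defeats inference under Gaussian errors.

Give each bank $d_B<n_F$ firm neighbors and each firm $d_F<n_B$ bank neighbors. Fix nonzero $b_{FB}$ and $b_{BF}$ such that

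$$
\sigma_B^2=b_{FB}^2\Big(\frac1{d_B}-\frac1{n_F}\Big)<1,\qquad
\sigma_F^2=b_{BF}^2\Big(\frac1{d_F}-\frac1{n_B}\Big)<1 .
$$

Let $\Gamma(\sigma)=(1-\sigma^2)^{-T}-1-T\sigma^2$.

**Theorem 3.3.** *There are four processes, one for each $(\beta_{FB},\beta_{BF})\in\{0,b_{FB}\}\times\{0,b_{BF}\}$, with the following properties.*

*(i) Own-lag coefficients, fixed effects and time effects are zero. Errors are independent and Gaussian, with a common variance within each group.*

*(ii) In the two-way process, no link is revised. In the others, the two directed networks are revised separately. The expected number of replaced links is at most $\frac12\sqrt{-d_BT\log(1-\sigma_B^2)}$ for each bank and $\frac12\sqrt{-d_FT\log(1-\sigma_F^2)}$ for each firm.*

*(iii) The joint laws of the outcomes and both snapshots have pairwise total variation distance at most*

$$
\sqrt{\frac{n_B\Gamma(\sigma_B)}{2(n_F-1)}}+\sqrt{\frac{n_F\Gamma(\sigma_F)}{2(n_B-1)}}. \tag{3.4}
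$$

Let the degrees grow, with fixed coefficients and comparable group sizes. Then (3.4) is $O(1/d_B+1/d_F)$, while each bank replaces on average at most $|b_{FB}|\sqrt T/2+o(1)$ links. With $T=4$ and unit coefficients, about one replaced link per unit makes all four patterns of spillover asymptotically indistinguishable.

The unclipped procedure can fail much earlier than Corollary 3.1 requires. Let $\hat Q_{FB}$ be the squared $t$-statistic of PRS for $\beta=0$, computed from the snapshot with the regressors as instruments.

**Theorem 3.4.** *Let $n_B=n_F=n$, $d_i=1$ and $K=K_n\to\infty$, however slowly. There is a sequence of processes with $\beta=0$ and i.i.d. errors, satisfying Assumptions 2.1 and 2.2 with $p=4$ and $\Lambda=32$, under which $\hat Q_{FB}\to_P\infty$.*

## 4. An Illustration with the Dimensions of the Spanish Data

The baseline bank equation of PRS has 48 banks, 541 sectors and eight years, so $T=7$. Their two equations use 35,144 and 37,448 pair-years. These counts correspond to about 92 sectors per bank and 9 banks per sector. The estimated spillovers are 0.964 and 0.138. Standardizing them by the reported standard deviations, 0.040 for banks and 0.125 for sectors, gives about 3 and 0.044.

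With $n_B=48$ and $n_F=541$, Theorem 3.3 gives the following upper bounds on expected turnover.

| Direction | Coefficient | Degree | Replaced links per unit | Share of links |
|---|---|---|---|---|
| Sector to bank | 3 | 92 | 3.7 | 4.1% |
| Bank to sector | 0.044 | 9 | 0.053 | 0.6% |

The bound (3.4) is below 0.11. So a test of no spillover that keeps its 5% level under this much turnover has power below 16% against the two-way process.

The design is Gaussian and serially independent under the null, which the Spanish data are not. The calculation therefore does not show that the PRS estimates are spurious. It shows that evidence that 95% of links persist would not, by itself, validate estimates of this size.

## 5. Conclusion

When links respond to outcomes, the share of surviving links is an incomplete measure of stickiness. Its effect depends on the degrees and on the tails of the shocks, through equation (3.1).

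A date can be worth more than high persistence. If the snapshot is known to be $\mathcal F_1$-measurable, the instruments are predetermined, and the moment conditions hold under $\beta=0$ for every $K$. We leave open the sharp rates when revisions must follow a pairwise rule, and when one undirected network carries both directions of spillover.

---

# Supplemental Note

## A. Mathematical Proofs

Constants $C$ depend only on $(p,T,\Lambda)$ and may change between lines. We write $\phi$ for the standard normal density. We use the standard inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\le\chi^2$.

For two laws on the $d$-element subsets of $N_F$, let $\mathcal T(\nu,\pi)$ be the minimum of $\mathbf E\rho(S,S')$ over their couplings. Since the space is finite, optimal couplings exist and can be chosen measurably. The first lemma is a standard Marton-type inequality, proved here to fix the constant.

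**Lemma A.1.** *If $\pi$ is uniform, then $\mathcal T(\nu,\pi)\le\sqrt{d\,\mathrm{KL}(\nu\|\pi)/2}$.*

**Proof:** Let $h$ be 1-Lipschitz for $\rho$, and draw $S\sim\pi$ one element at a time. Given the earlier draws, compare two possible values $j,j'$ of the next draw. Transposing $j$ and $j'$ maps one conditional law of $S$ to the other, and changes $S$ by at most one replacement. So each increment of the Doob martingale of $h(S)$ lies conditionally in an interval of length one.

Hoeffding's lemma gives $\log\mathbf E_\pi e^{\lambda(h-\mathbf E_\pi h)}\le d\lambda^2/8$. By the variational formula for relative entropy,

$$
\mathbf E_\nu h-\mathbf E_\pi h\le \mathrm{KL}(\nu\|\pi)/\lambda+d\lambda/8 .
$$

Minimize over $\lambda>0$ and apply Kantorovich duality. ∎

The second lemma shows that outcomes reveal little when neighborhoods are unknown. Let the firm outcomes be i.i.d. $N(0,1)$. For $|S|=d<n_F$, put $m_t(S)=\beta d^{-1}\sum_{j\in S}\tilde y_{j,t-1}$. For fixed $S$, these variables are i.i.d. $N(0,\sigma^2)$ over $t$, where $\sigma^2=\beta^2(1/d-1/n_F)$. Given positive densities $(g_m)_{m\in\mathbf R}$ and a standard normal $z$, define

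$$
G_S(u_1,\dots,u_T)=\prod_{t=1}^Tg_{m_t(S)}(u_t),\qquad
\bar G=\sum_S\pi(S)G_S,\qquad \bar g=\mathbf E g_{\sigma z}.
$$

For jointly normal $z,z'$ with standard marginals and correlation $o$, let

$$
\Psi(o)=\Big(\int\frac{\mathbf E[g_{\sigma z}(u)g_{\sigma z'}(u)]}{\bar g(u)}\,du\Big)^T-1 .
$$

**Lemma A.2.** *If $\Psi(1)<\infty$, then*

$$
\mathbf E\,\chi^2(\bar G\,\|\,\bar g^{\otimes T})\le\frac{\Psi(1)-\Psi'(0)}{n_F-1}\le\frac{\Psi(1)}{n_F-1}.
$$

**Proof:** Expand $z\mapsto g_{\sigma z}(u)$ in orthonormal Hermite polynomials, with coefficients $c_k(u)$. Then $c_0=\bar g$ and $\mathbf E[g_{\sigma z}(u)g_{\sigma z'}(u)]=\sum_kc_k(u)^2o^k$. Hence $\Psi$ is a power series with nonnegative coefficients and no constant term.

Let $e_S$ be the unit vector in the direction $\mathbf 1_S/d-\mathbf 1/n_F$. The correlation of $m_t(S)$ and $m_t(S')$ is $o=e_S^\top e_{S'}$. Expanding $\bar G^2$ shows that the expected divergence equals $\mathbf E\Psi(o)$, where $S,S'$ are independent and uniform.

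By exchangeability, $\mathbf Ee_S=0$ and $\mathbf Ee_Se_S^\top=(I-\mathbf 1\mathbf 1^\top/n_F)/(n_F-1)$. So $\mathbf Eo=0$, and $|\mathbf Eo^k|\le\mathbf Eo^2=1/(n_F-1)$ for $k\ge2$. Sum over $k$. ∎

The third lemma constructs the least favorable errors. It shifts the mean by about $\sigma$ while moving only about $\sigma^q$ of the probability mass, and it keeps the variance fixed.

**Lemma A.3.** *There are $\sigma_0,C_p>0$, depending only on $p$, such that for every $\sigma\in(0,\sigma_0]$ there are positive densities $(g_m)_{m\in\mathbf R}$ with the following properties.*

*(i) $g_m$ has mean $m$ and variance one, and $\int|u-m|^pg_m(u)\,du\le C_p$.*

*(ii) The function $\Delta(u)=(\mathbf E|g_{\sigma z}(u)-g_0(u)|^2)^{1/2}$ satisfies $\int\Delta\le C_p\sigma^q$ and $\int\Delta^2/g_0\le C_p\sigma^q$.*

*(iii) $\bar g\ge g_0/2$ and $\int u\psi(u)g_0(u)\,du\ge1/2$.*

**Proof:** Constants in this proof depend only on $p$. Put $M=\sigma^{1-q}$, so that $M^{1-p}=\sigma$ and $M^{-p}=\sigma^q$. Define

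$$
\tau(u)=M^{2-p}|u|^{-3}\,1\{1\le|u|\le M\}.
$$

Then $\int|u|^p\tau\le2/(p-2)$. Also $\int\tau\le\int u^2\tau=2M^{2-p}\log M$, which tends to zero with $\sigma$.

Write $m=\sigma z$ and let $E_0=\{|z|\le2(M-1)\}$. Outside $E_0$, take $g_m(u)=\phi(u-m)$. On $E_0$, put $u_m=M/(1+|z|/2)\in[1,M]$ and

$$
g_m(u)=\tau(u)\big(1+\operatorname{sgn}(mu)\,1\{|u|\ge u_m\}\big)+\Big(1-\int\tau\Big)\phi_{\gamma_m}(u).
$$

Here $\phi_\gamma$ is the $N(0,\gamma)$ density, and $\gamma_m$ solves $(1-\int\tau)\gamma_m=1+m^2-\int u^2\tau$. On $E_0$ we have $|m|\le2M^{2-p}$, so $0.9\le\gamma_0\le\gamma_m\le1.1$ for small $\sigma$.

The odd part of $g_m$ changes neither the total mass nor any absolute moment. Its first moment is

$$
\operatorname{sgn}(m)\,2M^{2-p}(1/u_m-1/M)=\sigma z=m .
$$

The second moment of $g_m$ is $1+m^2$. This proves (i).

For (ii), the derivative of $\phi_\gamma(u)$ in $\gamma\in[0.9,1.1]$ is bounded in absolute value by $Ce^{-0.4u^2}$. Also $\phi(u-m)\le e^{2m^2-0.4u^2}$. Therefore

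$$
|g_m(u)-g_0(u)|\le\tau(u)1\{|z|\ge2(M/|u|-1)\}+Cm^2e^{-0.4u^2}+1_{E_0^c}\big(g_0(u)+e^{2m^2-0.4u^2}\big).
$$

We have $P\{|z|\ge x\}\le e^{-x^2/2}$. In particular $P(E_0^c)^{1/4}\le C\sigma^2$, because $M$ is a negative power of $\sigma$. Moreover $\mathbf Ee^{8m^2}\le C$ for small $\sigma$. Taking $L^2$ norms gives

$$
\Delta(u)\le\tau(u)e^{-(M/|u|-1)^2}+C\sigma^2\big(e^{-0.4u^2}+g_0(u)\big).
$$

With the substitution $x=M/|u|$, the first term integrates to

$$
2M^{-p}\int_1^Mxe^{-(x-1)^2}dx\le C\sigma^q .
$$

Both bounds in (ii) follow, since $q<2$, $g_0\ge\tau$ and $g_0(u)\ge e^{-0.6u^2}/C$.

For (iii), the odd part of $g_m$ averages to zero over $E_0$, and $\phi_{\gamma_m}\ge0.9\,\phi_{\gamma_0}$ there. So $\bar g\ge0.9P(E_0)g_0\ge g_0/2$ for small $\sigma$. Finally, as $\sigma\to0$, the contribution of the normal component to $\int u\psi g_0$ tends to $P\{|z|<1\}>0.68$. The contribution of $\tau$ is nonnegative. ∎

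We now define the processes for Theorem 3.2, under its conditions and with $c\le1/2$ small. Put

$$
b=cr,\qquad \sigma_i=b\,(1/d_i-1/n_F)^{1/2}\le c\mu_i,\qquad R=\{i\in N_B:a_i<\mu_i^2\}.
$$

Only banks in $R$ will revise links. By (3.1),

$$
\sum_{i\notin R}\sigma_i^2\le c^2,\qquad \sum_{i\in R}\sqrt{d_i}\,\sigma_i^q\le c^qK. \tag{A.1}
$$

For $i\in R$, let $g^i_m$ and $\bar g^i$ come from Lemma A.3 with $\sigma=\sigma_i$. For $i\notin R$, let $g^i_m=\phi(\cdot-m)$.

In each process, all firm outcomes and all $y_{i,0}$ are i.i.d. $N(0,1)$. Independently, each bank draws $N(i)$ from the uniform law $\pi_i$ on $d_i$-element sets and keeps it during the sample. Given these variables, the bank outcomes for $t\ge1$ are independent.

- Under $P_\beta$ with $\beta=\pm b$, the outcome $y_{i,t}$ has density $g^i_m$ with $m=\beta\bar y_{i,t-1}$.
- Under $P_0$, it has density $\bar g^i$ if $i\in R$, and $\phi$ otherwise.

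Equation (2.1) holds with $\alpha=v_i=f_t=0$. The firm equation holds with zero coefficients. By Lemma A.3(i), Assumption 2.1 holds for all $\Lambda\ge\Lambda_0(p)$, and the errors under $P_{\pm b}$ have conditional variance one.

**Lemma A.4.** *If $c$ is small enough, all three processes satisfy Assumption 3.1 with $\kappa=1/10$.*

**Proof:** Here $o(1)$ denotes a quantity that tends to zero with $c$, uniformly under the conditions of Theorem 3.2. We have $a_i\le r^2$, $w_i\le r$ and $\sum_iw_i\ge1/r$. Hence $\omega_i\le r^2$ and $n_B\ge r^{-2}$.

Put $X_{i,s}=(y_{i,s-1},\sqrt{d_i}\,\bar y_{i,s-1})^\top$, $\lambda_{i,1}=\omega_i$ and $\lambda_{i,2}=a_i$. Since $rw_i=a_i\sqrt{d_i}$, column $l$ of $BD^{-1}$ equals

$$
\sum_{t=1}^{T-1}\sum_{s=t}^Th_{s,t}\Big\{\sum_i\lambda_{i,l}Z_{i,t}X_{i,s,l}-\Big(\sum_i\omega_iZ_{i,t}\Big)\Big(\sum_i\lambda_{i,l}X_{i,s,l}\Big)\Big\}. \tag{A.2}
$$

Given the firm outcomes and the network, couple each $y_{i,t}$, $t\ge1$, maximally with a variable $y^*_{i,t}$ of density $g^i_0$, independently across $(i,t)$. Let $y^*_{i,0}=y_{i,0}$. The $y^*_{i,t}$ are mutually independent, and independent of the firms and the network. We have $P\{y_{i,t}\ne y^*_{i,t}\}\le C\sigma_i$. Since $p$-th moments are bounded, Hölder's inequality gives $\|y_{i,t}-y^*_{i,t}\|_{L^2}=o(1)$. Define

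$$
X^*_{i,t}=\Big(y^*_{i,t-1},\ d_i^{-1/2}\sum_{j\in N(i)}y_{j,t-1}\Big)^\top,\qquad
Z^*_{i,t}=\big(\psi(y^*_{i,t-1}),\ \psi(U_{i,t})\big)^\top,
$$

where $U_{i,t}=d_i^{-1/2}\sum_{j\in N(i)}\psi(y_{j,t-1})$. The mean of the bank outcomes is $o(1)$ in $L^2$. Centering over firms changes each normalized neighborhood sum by at most $3\sqrt{d_i/n_F}$ in $L^2$. So replacing $(Z,X)$ by $(Z^*,X^*)$ changes (A.2) by $o(1)$ in $L^1$.

We use the following inequality of Hoeffding (1948). If $F$ is a square-integrable symmetric function of $d$ i.i.d. variables, its conditional mean given $k$ of them has variance at most $(k/d)\operatorname{Var}F$.

Given the network, the starred summands of two banks $i\neq i'$ are independent conditionally on the outcomes of their common neighbors. Their covariance is therefore at most $C|N(i)\cap N(i')|/\sqrt{d_id_{i'}}$, whose expectation is at most $Cc$. Their means do not depend on the network. As all weights are at most $r^2$, each weighted average in the starred version of (A.2) has variance $o(1)$.

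It remains to compute the means. We have $\mathbf EX^*_{i,s}=0$. The matrix $\mathbf EZ^*_{i,t}X^{*\top}_{i,s}$ is zero for $s>t$ and diagonal for $s=t$. Its first diagonal entry is at least $1/2$. By Gaussian integration by parts, the second equals, for any $j\in N(i)$,

$$
P\{|U_{i,t}|<1,\ |y_{j,t-1}|<1\}\ge P\{|z|<1\}-\mathbf E\psi(z)^2>0.68-0.52=0.16 .
$$

Since $h_{1,1}\ge1/\sqrt2$, the matrix $BD^{-1}$ is within $o(1)$ in $L^1$ of a diagonal matrix with entries above $0.11$. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.1:** From (3.1), Assumption 2.2 and $(p-1)(q-1)=1$,

$$
\sum_iw_i^2\le1,\qquad \sum_iw_iM_i^{1-p}=1,\qquad \mathbf E\sum_i\frac{w_iM_ik_i}{\sqrt{d_i}}\le1,\qquad \|D^{-1}\|\le r. \tag{A.3}
$$

Write

$$
\begin{aligned}
\hat A-\hat B\delta&=[Z,\varepsilon]+[\hat Z-Z,\varepsilon]+[\hat Z,W-\hat W]\delta,\\
\hat B-B&=[\hat Z-Z,W]-[\hat Z,W-\hat W].
\end{aligned}
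$$

First, as in PRS, $[Z,\varepsilon]=\sum_{s=1}^T\sum_iw_i\tilde Z_{i,s}\varepsilon_{i,s}$, where

$$
\tilde Z_{i,s}=\sum_{t\le s\wedge(T-1)}h_{s,t}\Big(Z_{i,t}-\sum_l\omega_lZ_{l,t}\Big)
$$

is bounded and $\mathcal F_s$-measurable. Hence $\mathbf E\|[Z,\varepsilon]\|^2\le C\sum_iw_i^2\le C$.

Second, $|x_{j,t}|\le2$ implies $\|\hat Z_{i,t}-Z_{i,t}\|\le4\min\{1,k_i/\sqrt{d_i}\}$. For $\xi\in\{\varepsilon,W\}$, Assumption 2.1 gives $\mathbf E\|\xi^H_{i,t}\|^p\le C$. Splitting according to whether $\|\xi^H_{i,t}\|\le M_i$, we find

$$
\|\hat Z_{i,t}-Z_{i,t}\|\,\|\xi^H_{i,t}\|\le4M_ik_i/\sqrt{d_i}+4M_i^{1-p}\|\xi^H_{i,t}\|^p .
$$

By (A.3), $\mathbf E\|[\hat Z-Z,\xi]\|\le C$.

Third, averages over $S$ and $S'$ of numbers bounded by $M$ differ by at most $2M\rho(S,S')/\max\{|S|,|S'|\}$. Clipping a number $y$ at $M$ changes it by at most $M^{1-p}|y|^p$. Thus

$$
\mathbf E|\hat y_{i,t}-\bar y_{i,t}|\le2\Lambda M_i\,\mathbf Ek_i/d_i+\Lambda M_i^{1-p}.
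$$

Since $\hat Z$ is bounded, (A.3) yields

$$
\mathbf E\|[\hat Z,W-\hat W]\|\le C\sum_{t<T}\sum_iw_i\,\mathbf E|\hat y_{i,t}-\bar y_{i,t}|\le C.
$$

The first column of this matrix is zero and $|\beta|\le\Lambda$, so (3.3) follows.

With probability at least $1-2\eta$, the event in Assumption 3.1 holds and both norms in (3.3) are at most $C_0/\eta$. The smallest singular value of $\hat BD^{-1}$ is then at least $\kappa-rC_0/\eta\ge\kappa/2$. On this event,

$$
|\hat\beta-\beta|/r\le\|D(\hat\delta-\delta)\|=\|(\hat BD^{-1})^{-1}(\hat A-\hat B\delta)\|\le2C_0/(\kappa\eta).\qquad∎
$$

**Proof of Theorem 3.2:** Consider $P_{-b}$, $P_0$ and $P_b$ as defined above. In view of Lemma A.4, it remains to construct the snapshots.

Let $V$ consist of all outcomes and of the sets $N(i)$, $i\notin R$. Let $\ell_\beta$ be its density under $P_\beta$, which is positive. Given the firm outcomes, the banks are independent. By Lemmas A.2 and A.3 and (A.1),

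$$
\mathrm{KL}(\ell_{\pm b}\|\ell_0)\le\sum_{i\notin R}\frac{T\sigma_i^2}2+\sum_{i\in R}\frac{(1+2C_p\sigma_i^q)^T-1}{n_F-1}\le Cc^q. \tag{A.4}
$$

Here we used $\int\operatorname{Var}(g_{\sigma z})/\bar g\le2\int\Delta^2/g_0$ and $n_B\le\Lambda n_F$.

Given $V$, the sets $N(i)$, $i\in R$, are independent. Denote their conditional laws by $\nu_i^\beta$. We have $\nu_i^0=\pi_i$. For $\beta=\pm b$, in the notation of Lemma A.2,

$$
\nu_i^\beta(S)=\pi_i(S)\,G_S(y_i)/\bar G(y_i),\qquad y_i=(y_{i,1},\dots,y_{i,T}).
$$

Given the firm outcomes, $y_i$ has density $\bar G$. Lemma A.1, the bound $\mathrm{KL}\le\chi^2$ and Jensen's inequality give

$$
\begin{aligned}
\mathbf E_\beta\mathcal T(\nu_i^\beta,\pi_i)
&\le\sqrt{d_i}\;\mathbf E\int\big(\operatorname{Var}_{S\sim\pi_i}G_S(u)\big)^{1/2}du\\
&\le\sqrt{d_i}\int\Big\|G_S(u)-\prod_tg_0^i(u_t)\Big\|_{L^2}du .
\end{aligned}
$$

The last norm is taken over $S$ and the firm outcomes jointly, so the $m_t(S)$ are i.i.d. $N(0,\sigma_i^2)$. Expand each factor of $G_S$ around $g^i_0$. By independence, the norm is at most $\prod_t(g_0^i+\Delta)(u_t)-\prod_tg^i_0(u_t)$. Hence

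$$
\mathbf E_\beta\mathcal T(\nu_i^\beta,\pi_i)\le\sqrt{d_i}\,\Big\{\Big(1+\int\Delta\Big)^T-1\Big\}\le C\sqrt{d_i}\,\sigma_i^q. \tag{A.5}
$$

Let $\beta_0\in\{-b,0,b\}$ index the process that is to have no revisions, and set $\hat N=N$ under $P_{\beta_0}$. Under each other $P_\beta$, toss a coin with success probability $\min\{1,\ell_{\beta_0}(V)/\ell_\beta(V)\}$. On success, independently move each $N(i)$, $i\in R$, to $\hat N(i)$ along an optimal coupling of $\nu_i^\beta$ and $\nu_i^{\beta_0}$. In all other cases set $\hat N(i)=N(i)$.

By the triangle inequality for $\mathcal T$, (A.5) and (A.1),

$$
\mathbf E_\beta\sum_ik_i\le\sum_{i\in R}\int(\ell_\beta\wedge\ell_{\beta_0})\big\{\mathcal T(\nu_i^\beta,\pi_i)+\mathcal T(\nu_i^{\beta_0},\pi_i)\big\}\le Cc^qK .
$$

So Assumption 2.2 holds for small $c$.

The laws of the observed data under $P_\beta$ and $P_{\beta_0}$ both dominate the measure with density $(\ell_\beta\wedge\ell_{\beta_0})\prod_{i\in R}\nu_i^{\beta_0}$. Their total variation distance is therefore at most $\mathrm{TV}(\ell_\beta,\ell_{\beta_0})$. By (A.4) and the triangle inequality, all pairwise distances are at most $Cc^{q/2}$. This is below $\eta$ for small $c$. ∎

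**Proof of Corollary 3.1:** Under the conditions of Theorem 3.2, let $e<cr$. The events $\{|\tilde\beta-cr|\le e\}$ and $\{|\tilde\beta+cr|\le e\}$ are disjoint. If each had probability at least $1-2\eta$ under its own process, we would have $2(1-2\eta)\le1+\eta$. This contradicts $\eta<1/5$, so $\mathcal E\ge cr$.

With equal degrees, $\mathcal P$ increases with $K$. If $r>c$ and $n_B$ is large, we may lower $K$ until $r=c$. Thus $\mathcal E\ge c\min\{r,c\}$ for all large $n_B$. Theorem 3.1 gives $\mathcal E=O(r)$ when $r\to0$. Both claims follow from (3.2). ∎

**Proof of Theorem 3.3:** Take i.i.d. $N(0,1)$ initial outcomes and independent uniform neighborhoods, constant during the sample. Bank errors have variance $1-\sigma_B^2$ if $\beta_{FB}\ne0$, and variance one otherwise. Firm errors are defined likewise.

Let $Q$ be the law under which all outcomes are i.i.d. $N(0,1)$. For a bank $i$, define

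$$
L_i(S)=\prod_{t=1}^T\frac{g_{m_t(S)}(y_{i,t})}{\phi(y_{i,t})},\qquad \bar L_i=\sum_S\pi_i(S)L_i(S),\qquad \nu_i=\frac{\pi_iL_i}{\bar L_i},
$$

where $g_m$ is the $N(m,1-\sigma_B^2)$ density and $m_t$ uses the coefficient $b_{FB}$. Make the symmetric definitions for firms. Put $\ell_B=\prod_{i\in N_B}\bar L_i$ and $\ell_F=\prod_{i\in N_F}\bar L_i$.

Factor the likelihood over time. The density of outcomes and neighborhoods with respect to $Q\otimes\bigotimes_i\pi_i$ is the product of $L_i(N(i))$ over the units that receive spillover. So the outcome density $\ell$ is $1$, $\ell_B$, $\ell_F$ or $\ell_B\ell_F$. Given the outcomes, neighborhoods are independent, with law $\nu_i$ for units that receive spillover and $\pi_i$ for the rest.

If banks receive no spillover, then with probability $\min\{1,\ell_B/\ell\}$ move all their neighborhoods from $\pi_i$ to $\nu_i$ along independent optimal couplings. Treat firms in the same way, using $\ell_F$ and an independent coin. Revise nothing else.

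A bank then replaces on average at most $\mathbf E_Q[\ell_B\mathcal T(\nu_i,\pi_i)]$ links. This is an expectation under the process with only firm-to-bank spillover, in which firm outcomes are i.i.d. $N(0,1)$. In that process $\mathbf E\log\bar L_i\ge0$, since it is an expected relative entropy. Hence

$$
\mathbf E\,\mathrm{KL}(\nu_i\|\pi_i)=\mathbf E\log L_i(N(i))-\mathbf E\log\bar L_i\le-\tfrac T2\log(1-\sigma_B^2).
$$

Lemma A.1 and Jensen's inequality give (ii) for banks. The argument for firms is symmetric.

All four laws of the observed data dominate the measure $(1\wedge\ell_B)(1\wedge\ell_F)\,Q\otimes\bigotimes_i\nu_i$. Its total mass is at least

$$
1-\mathbf E_Q(1-\ell_B)_+-\mathbf E_Q(1-\ell_F)_+=1-\mathrm{TV}(\ell_BQ,Q)-\mathrm{TV}(\ell_FQ,Q).
$$

For the present family, $\bar g=\phi$. Mehler's formula states that $g_{\sigma z}(u)/\phi(u)=\sum_k\sigma^kH_k(z)H_k(u)$, with orthonormal Hermite polynomials $H_k$. It gives $\Psi(o)=(1-\sigma^2o)^{-T}-1$. By Lemma A.2 and conditional independence of the banks,

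$$
\mathrm{KL}(\ell_BQ\|Q)\le n_B\Gamma(\sigma_B)/(n_F-1).
$$

The symmetric bound holds for firms, and Pinsker's inequality gives (3.4). ∎

**Proof of Theorem 3.4:** Put $J=\min\{K_n,\log n\}$ and $u=(n/J)^{1/4}$. Let all outcomes be i.i.d. and symmetric, with absolute value $u$ with probability $J/n$ and absolute value one otherwise. Then $\mathbf Ey^4\le2$ and $\mathbf Ey^2\to1$. During the sample, the network is a fixed perfect matching. Assumption 2.1 holds with $\Lambda=32$.

Let $R=\{i\in N_B:y_{i,1}=u\}$. If some firm has $y_{j,0}=u$, the snapshot relinks every bank in $R$ to the first such firm. Since $\mathbf E|R|=J/2$, Assumption 2.2 holds. Also $|R|/J\to_P1/2$. With probability tending to one, such a firm exists, and no matched pair has two outcomes of absolute value $u$. The latter event fails with probability $O(J^2/n)$.

Let $y'_{i,t}$ be the outcome of the partner of bank $i$, and consider the coordinates of $(y_{i,t},y'_{i,t})_{t\le T}$. Before relinking, sample means and mean products of distinct coordinates are $O_P(n^{-1/2})$. Mean squares tend to one, and mean fourth powers are $O_P(1)$. Relinking changes these quantities as follows.

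- It adds $(1/2+o_P(1))\sqrt{J/n}$ to $n^{-1}\sum_iy'_{i,0}y_{i,1}$.
- It changes the sample means and the other mean products by $O_P(Ju/n)=o_P(n^{-1/2})$.
- It changes mean squares by $o_P(1)$ and mean fourth powers by $O_P(1)$.

Write $\check A$, $\check B$ and $\check\Omega$ for the moment vector, first-stage matrix and moment covariance estimate of PRS. With $\check W_{i,t}=(y_{i,t-1},y'_{i,t-1})^\top$ and sample covariances taken over banks,

$$
\check A=\sum_{t=1}^{T-1}\sum_{s=t}^T h_{s,t}\widehat{\operatorname{Cov}}(\check W_t,y_s),\qquad
\check B=\sum_{t=1}^{T-1}\sum_{s=t}^T h_{s,t}\widehat{\operatorname{Cov}}(\check W_t,\check W_s).
$$

It follows that

$$
\check B\to_P\Big(\sum_{t=1}^{T-1}h_{t,t}\Big)I,\qquad \sqrt{n/J}\,\check A\to_P(0,\ h_{1,1}/2)^\top .
$$

The model is just identified, so the estimate is $\check\delta=\check B^{-1}\check A=o_P(1)$, and $n\check\beta^2\to_P\infty$.

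The matrix $\check\Omega$ averages products of two instruments and two residuals. By Hölder's inequality and the bound on mean fourth powers, it is $O_P(1)$. Hence the variance estimate $\check V=\check B^{-1}\check\Omega\check B^{-\top}$ is $O_P(1)$, and $\hat Q_{FB}=n\check\beta^2/\check V_{22}\to_P\infty$. ∎
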